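\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Two-sided bounds for eigenvector dynamics\\ under free addition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We follow one eigenvector of a real symmetric matrix with distinct eigenvalues, perturbed by a Brownian motion in the Gaussian orthogonal ensemble. Allez and Bouchaud gave short time expansions for its mean signed overlap with its initial position and for its mean squared overlaps with the initial basis, and asked what replaces them beyond perturbation theory. They treated the squared overlaps for large matrices with a continuous spectral density. We prove matching lower and upper bounds for both quantities, with absolute constants, for every dimension, simple spectrum, index and time. Minus the logarithm of the mean signed overlap is comparable to an explicit time integral built from the density of a free convolution. Each mean squared overlap is comparable to the Lorentzian of Allez and Bouchaud, computed from the empirical spectrum at a half-integer quantile. Examples show that, in this generality, neither comparison can be improved to an asymptotic equality.
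\end{abstract}

\section{Introduction}

Let $M(t)=A+H(t)$, where $A$ is a fixed real symmetric $N\times N$ matrix with distinct eigenvalues and $H$ is a symmetric Brownian motion. The eigenvalues of $M(t)$ perform Dyson's Brownian motion \cite{dyson} and never collide. Each eigenvector $\psi_i^t$ can therefore be followed continuously, sign included, from its initial position $\phi_i$.

Allez and Bouchaud \cite{AB} expanded $\E\langle\psi_i^t|\phi_i\rangle$ and $\E\langle\psi_i^t|\phi_j\rangle^2$ to first order in $t$. In their Section 4 they asked what becomes of these two formulas when $t$ is no longer small compared with the level spacing. Using an idea of Ledoit and P\'ech\'e \cite{LP}, they showed that the second turns into a Lorentzian. Their theorem concerns sums over both indices, in the limit $N\to\infty$, for eigenvalues placed at the quantiles of a continuous density. The first formula was left open.

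We show that both formulas extend to all simple spectra and all times, with no limit and no averaging over indices. The price is an absolute constant, which sits in the exponent for the first formula and in front of the second. We also show that this price cannot be avoided. The main difficulty lies in the lower bounds, since the usual resolvent estimates only bound an individual overlap from above.

Our tool is the subordination point attached to the quantile $(i-\frac12)/N$ of the free convolution. At a half-integer quantile this point is stable under changes of the spectrum, uniformly over all spectra. Edges, cusps and outliers then need no separate treatment.

Section \ref{sec:def} fixes the notation. Section \ref{sec:main} contains our two main results, Theorems \ref{thm:signed} and \ref{thm:square}, and compares them with earlier work. Section \ref{sec:sub} studies the subordination point, and the theorems are proved in Sections \ref{sec:p1} and \ref{sec:p2}. In Section \ref{sec:ex} we evaluate the bounds for a regularly spaced spectrum and give the examples. Section \ref{sec:gaps} is an application to level spacings.

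\section{Model and notation}\label{sec:def}

The matrix $A$ has eigenvalues $a_1<\dots<a_N$ and orthonormal eigenvectors $\phi_1,\dots,\phi_N$. The entries $H_{jk}(t)$, $j\le k$, are independent Brownian motions with variance $(1+\delta_{jk})t/N$. We write $\lambda_1^t<\dots<\lambda_N^t$ for the eigenvalues of $M(t)$, and $\psi_i^t$ for the unit eigenvector associated with $\lambda_i^t$ which is continuous in $t$ and starts at $\phi_i$.

The Brownian motions driving the eigenvectors are independent of those driving the eigenvalues \cite[Section 4.3]{AGZ}. As shown in \cite[Proposition 3.1 and its proof]{AB}, this gives
\begin{equation}\label{FK}
\E\langle\psi_i^t|\phi_i\rangle=\E\exp\Big(-\frac1{2N}\int_0^t\sum_{k\ne i}\frac{ds}{(\lambda_i^s-\lambda_k^s)^2}\Big)
\end{equation}
and, as $t\to0$ with $A$ fixed and $j\neq i$,
\begin{equation}\label{pert}
1-\E\langle\psi_i^t|\phi_i\rangle\sim\frac t{2N}\sum_{k\ne i}\frac1{(a_i-a_k)^2},
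\qquad
\E\langle\psi_i^t|\phi_j\rangle^2\sim\frac t{N(a_i-a_j)^2}.
\end{equation}

Let $\mu_t$ be the free convolution of $\frac1N\sum_k\delta_{a_k}$ with the semicircle law of variance $t$. No limit is taken, so $\mu_t$ depends on $N$. It has a continuous density $\rho_t$, and its Stieltjes transform $\int(x-z)^{-1}\mu_t(dx)$ has boundary values $H_{\rho_t}+\ii\pi\rho_t$ \cite{biane}. Define $\gamma_i=\gamma_i(t)$ by
\[
\mu_t\big((-\infty,\gamma_i]\big)=\frac{i-1/2}N,
\]
and set
\[
\omega_i(t)=\gamma_i+tH_{\rho_t}(\gamma_i)+\ii\pi t\rho_t(\gamma_i),
\qquad
\nu_i(t)=\pi^2Nt\,\rho_t(\gamma_i)^2 .
\]
Section \ref{sec:sub} shows that $\gamma_i$ is unique, that $\nu_i\ge1$, and that $\nu_i(t)=1+O(t)$ as $t\to0$. Hence
\[
S_i(t)=\int_0^t\frac{\nu_i(s)-1}s\,ds=\int_0^t\Big(\pi^2N\rho_s(\gamma_i(s))^2-\frac1s\Big)ds
\]
is finite and nonnegative.

The letters $c,C$ denote positive absolute constants, and subscripts indicate any dependence on parameters. We write $f\asymp g$ for $cg\le f\le Cg$.

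\section{Overlaps at all times and in all dimensions}\label{sec:main}

Our first result replaces the first expansion in \eqref{pert}.

\begin{theorem}\label{thm:signed}
There is an absolute constant $C$ such that, for every $N$, every real symmetric $A$ with distinct eigenvalues, every $i$ and every $t>0$,
\[
e^{-CS_i(t)}\le\E\langle\psi_i^t|\phi_i\rangle\le e^{-S_i(t)/20}.
\]
\end{theorem}

For small $t$ we have $S_i(t)\sim\frac tN\sum_{k\ne i}(a_i-a_k)^{-2}$, in agreement with \eqref{pert}. In the bulk of a regularly spaced spectrum, $S_i(t)$ is of order $Nt$ for $t\le1$ (Corollary \ref{cor:reg}). The lower bound does not follow from Jensen's inequality in \eqref{FK}. Level repulsion is only linear for real matrices, so the exponent has infinite mean when $N\ge2$.

The closest earlier work is by Allez, Bun and Bouchaud \cite{ABB}, who found the limit and the fluctuations of this overlap for an eigenvalue that stays isolated from the rest of the spectrum. We know of no earlier determination of its exponential order inside the spectrum.

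Our second result replaces the second expansion.

\begin{theorem}\label{thm:square}
For every $N$, every real symmetric $A$ with distinct eigenvalues, all $i,j$ (possibly equal) and every $t>0$, we have, with absolute constants,
\begin{equation}\label{lor}
\E\langle\psi_i^t|\phi_j\rangle^2\asymp q_{ij}(t):=\frac1N\,\frac t{(a_j-\gamma_i-tH_{\rho_t}(\gamma_i))^2+\pi^2t^2\rho_t(\gamma_i)^2}.
\end{equation}
More generally, let $v\in\R^N$ be deterministic and $K=\frac tN\|(A-\omega_i(t))^{-1}v\|^2$. Then
\begin{equation}\label{iso}
\E\langle\psi_i^t|v\rangle^2\ge cK,\qquad \E|\langle\psi_i^t|v\rangle|^{2p}\le C_pK^p\quad(p\ge1).
\end{equation}
\end{theorem}

The kernel $q_{ij}$ is that of \cite[Theorem 4.3]{AB}, with the empirical measure in place of the limiting one. By \eqref{iso} and the Paley--Zygmund inequality, the squared overlap exceeds $cq_{ij}$ with probability at least $c$, so the lower bound is not produced by rare events.

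Much is known when $A$ is regular. The eigenvector moment flow of Bourgade and Yau \cite{BY} gives Gaussian limits for eigenvector components \cite{BHY,MY}. In particular, Benigni \cite{benigni} obtained a Gaussian limit with Lorentzian variance for bulk indices and mesoscopic times, even for Wigner noise, when the smoothed spectral density of $A$ is locally bounded above and below. Under a similar assumption, von Soosten and Warzel \cite{SW} proved upper bounds that lose a factor $N^\varepsilon$. Bao, Wang and Zhu \cite{BWZ} found the limit law for critical deformations of finite rank. These theorems give finer distributional information than ours in their own settings. What Theorem \ref{thm:square} adds is the exact order of each single overlap, with no regularity assumption and no loss depending on $N$.

Our proof of Theorem \ref{thm:square} builds on the method of stochastic characteristics of \cite{SW,HL}. The difference is that we recompute the spectral parameter from the current spectrum at every instant, so that it stays attached to the index $i$.

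\section{The subordination point in finite dimension}\label{sec:sub}

From now on $i$ is fixed. We put $\tau=t/N$ and $X(s)=M(Ns)$, which removes $N$ from the dynamics. The eigenvalues $\lambda(s)$ of $X(s)$ have generator
\[
\cL=\Delta+D,\qquad \Delta=\sum_k\partial_k^2,\qquad D=\sum_{k\ne l}\frac1{a_k-a_l}\,\partial_k,
\]
where $\partial_k=\partial/\partial a_k$. We set $V(a)=\sum_{k\ne i}(a_k-a_i)^{-2}$.

Let $f(\theta)=(\theta-\sin\theta\cos\theta)/\pi$, so that $f(\pi-\theta)=1-f(\theta)$. For $0\le\theta\le\pi/2$ and $u=\sin\theta$ we have $f(\theta)=\frac2\pi u^3\int_0^1z^2(1-u^2z^2)^{-1/2}dz$. Therefore
\begin{equation}\label{elem}
\frac2{3\pi}u^3\le f(\theta)\le\frac12u^3,\qquad\Big|f(\theta)-\frac2{3\pi}u^3\cos\theta\Big|\le Cu^4 .
\end{equation}
For $w=x+\ii y$ with $y>0$, define
\[
\alpha_k=\frac1{a_k-w},\qquad\theta_k=\arg\alpha_k\in(0,\pi),\qquad u_k=\sin\theta_k=y|\alpha_k|,
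\]
\[
f_k=f(\theta_k),\qquad\beta_k=|\alpha_k|^2\alpha_k,\qquad b_k=y^3\beta_k=u_k^3e^{\ii\theta_k},
\]
and the sums
\[
g=\sum_k\alpha_k,\quad Q=\sum_k|\alpha_k|^2,\quad I=\sum_kf_k,\quad L=\sum_kb_k,\quad\sigma_p=\sum_ku_k^p .
\]
We write $\nu=\sigma_2=y^2Q$. Note that $\Im g=yQ$ and $|L|\ge\Im L=\sigma_4>0$. From $d\log\alpha_k=\alpha_k(dw-da_k)$ we get
\begin{equation}\label{df}
df_k=\frac2{\pi y}\Im[b_k(dw-da_k)],\qquad|d\beta_k|\le3|\alpha_k|^4|dw-da_k|,
\end{equation}
and
\begin{equation}\label{master}
L\,dw-\sum_kb_k\,da_k=\frac{y^3}2\,dQ+\frac{\ii\pi y}2\,dI .
\end{equation}

\begin{lemma}\label{lem:curve}
For each $y>0$ there is exactly one $x(y)$ such that $I=i-\frac12$ at $w(y)=x(y)+\ii y$. Along this curve, with primes denoting $d/dy$,
\begin{gather}
w'=-\frac{\bar L}{\sigma_4},\qquad Q'=-\frac{2|L|^2}{\sigma_4y^3},\qquad|(\arg L)'|\le\frac3y,\label{along}\\
|L|\ge c,\qquad 1\le\sigma_3\le\nu\le N,\qquad|a_i-w|\le\nu y.\label{stab}
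\end{gather}
For each $\tau>0$ the curve has exactly one point $\omega(a,\tau)$ with $Q=1/\tau$. This point is smooth in $(a,\tau)$ and equals $\omega_i(N\tau)$. The value of $\nu$ there is $y^2/\tau=\nu_i(N\tau)$.
\end{lemma}

\begin{proof}
Each $f_k$ increases strictly from $0$ to $1$ with $(x-a_k)/y$, which gives the first claim. By \eqref{master}, $Lw'=y^3Q'/2$ is real. Since $\Im w'=1$, the first two formulas in \eqref{along} follow. For the third, \eqref{df} gives $|(\log(L/y^3))'|\le3\sigma_4|w'|/(y|L|)=3/y$.

By \eqref{elem}, $I-\frac2{3\pi}\Re L$ is within $C\sigma_4$ of an integer. As $I$ is a half-integer, $\frac12\le C|L|$. Next suppose $x\ge a_i$, the other case being symmetric. The equation $I=i-\frac12$ and \eqref{elem} give
\begin{equation}\label{balance}
\frac12+\sum_{k>i}f_k=\sum_{k\le i}(1-f_k)\le\frac12\sum_{k\le i}u_k^3\le\frac12u_i\nu .
\end{equation}
Thus $\sigma_3\ge1$ and $u_i\nu\ge1$, which proves \eqref{stab}. On the curve, $Q$ decreases strictly and lies between $y^{-2}$ and $Ny^{-2}$, so $\omega(a,\tau)$ exists and is unique. It is smooth by \eqref{master} and the implicit function theorem.

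To identify it we use Biane's description of $\mu_t$ \cite{biane}. For $x\in\R$, let $w=x+\ii y$ with $y=\inf\{\eta>0:Q(x+\ii\eta)\le1/\tau\}$. Then $x\mapsto\gamma=w-\tau g(w)$ is an increasing homeomorphism of $\R$, and $H_{\rho_t}(\gamma)+\ii\pi\rho_t(\gamma)=g(w)/N$. On the finitely many arcs where $y>0$ we have $Q=1/\tau$. There, \eqref{master} and the identity $\alpha_k^2=|\alpha_k|^2+2\ii b_k/y^2$ give, at fixed $\tau$,
\begin{equation}\label{dgamma}
d\gamma=\tau\sum_k|\alpha_k|^2da_k+\frac{\pi\tau}y\,dI .
\end{equation}
For fixed $a$ this says $dI=N\rho_t(\gamma)\,d\gamma$. Moreover, $I$ extends continuously to $\R\setminus\{a_1,\dots,a_N\}$, where it counts the $a_k$ below $x$. Hence $I=N\mu_t((-\infty,\gamma])$, and this is an integer whenever $y=0$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:der}
Let $P=\sum_ku_k^4(1+2e^{2\ii\theta_k})$. At $w=\omega(a,\tau)$,
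\begin{equation}\label{der}
\partial_k\omega=\frac{b_k}L,\qquad\partial_\tau\omega=-\frac{y^3}{2\tau^2L},\qquad(D-\partial_\tau)\omega=-g+\frac P{2yL}.
\end{equation}
Furthermore,
\begin{equation}\label{derb}
\sum_k|\partial_k\omega|^2\le C,\qquad|(\cL-\partial_\tau)\omega+g|\le C/y .
\end{equation}
\end{lemma}

\begin{proof}
The first two formulas come from \eqref{master}. For $k\neq l$,
\[
\frac{\beta_k-\beta_l}{a_k-a_l}=-\alpha_k\beta_l-\alpha_l\beta_k-|\alpha_k|^2|\alpha_l|^2 .
\]
The sum over $k\ne l$ equals $-2gL/y^3-Q^2+P/y^4$. Multiplying it by $y^3/(2L)$ gives $D\omega$, and hence the third formula.

Next, $\sum_k|\partial_k\omega|^2=\sigma_6/|L|^2\le1/|L|\le C$. Differentiating $\partial_k\omega=\beta_k/\sum_l\beta_l$ and using \eqref{df}, we find
\[
|\partial_k^2\omega|\le\frac3{y|L|}\Big(u_k^4(1+2|\partial_k\omega|)+\sigma_4|\partial_k\omega|^2\Big).
\]
So $|\Delta\omega|\le C/y$. Finally, $|P|\le3\sigma_4\le3|L|$.
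\end{proof}

On the curve of Lemma \ref{lem:curve} we put
\[
e_k=f_k-\mathbf 1_{\{k<i\}}-\tfrac12\mathbf 1_{\{k=i\}},\qquad\cE=\sum_k|e_k|,\qquad\sigma_*=\sum_{k\ne i}u_k^4 .
\]
Then $\sum_ke_k=0$ and $|e_k|\le1$. For $k\ne i$, $e_k$ has the sign of $k-i$.

\begin{lemma}\label{lem:e}
On the curve,
\begin{equation}\label{Ebound}
\frac2{3\pi}\sum_{k\ne i}u_k^3\le\cE\le\sum_{k\ne i}\frac{y^3}{((a_k-a_i)^2+y^2)^{3/2}},\qquad\cE^2\le y^2V\sigma_* .
\end{equation}
The functions $e_k$ and $u_k^2$ are smooth in $(a,y)$ up to $y=0$. As $y\to0$, locally uniformly in $a$,
\begin{equation}\label{small}
e_k=O(y^3),\qquad\sigma_4=1+O(y^4),\qquad\nu=1+y^2V+O(y^4).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{elem}. By symmetry suppose $x\ge a_i$. Then $e_i\ge0$, so $\cE=2\sum_{k<i}(1-f_k)\le\sum_{k<i}u_k^3$. For $k<i$ we have $|a_k-x|\ge|a_k-a_i|$. This gives the second inequality and, by Cauchy--Schwarz, the third.

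Write $x=a_i+y\xi$. Then $e_i=f(\frac\pi2+\arctan\xi)-\frac12$, and near $\xi=y=0$ we have $e_k=f(\arctan\frac y{a_k-x})$ for $k\ne i$. By the implicit function theorem, the equation $\sum_ke_k=0$ has a smooth solution $\xi(a,y)=O(y^3)$ there. By uniqueness it describes our curve, and \eqref{small} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:signed}}\label{sec:p1}

Write $S(a,\tau)=S_i(N\tau)$. In view of \eqref{FK}, we want $e^{-\kappa S}$ to be a supersolution of $\partial_\tau F=\cL F-\frac12VF$ for small $\kappa$, and a subsolution for large $\kappa$.

Let $Y=\Im\omega(a,\tau)$. For a function $h(y)$ on the curve, put
\[
\cM[h]=\frac{h(Y)}{Y^2}+\int_0^Yh(y)\frac{dy}{y^3}.
\]
If $h$ is smooth and $O(y^3)$ at zero, then $\cM[h]=\int_0^Y(h/y)'\,dy/y$. By \eqref{Ebound} and direct integration,
\begin{equation}\label{Mb}
\cM[\cE]\le2V,\qquad\cM[\mathbf 1_{\{y\ge y_0\}}]\le y_0^{-2}\quad(y_0>0).
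\end{equation}

\begin{lemma}\label{lem:exact}
Let $Z=\sum_k(\Im b_k\bar L)^2/(\sigma_4|L|^2)$. The function $S$ is smooth for $\tau>0$, and
\begin{align}
\partial_kS&=-2\pi\int_0^\infty e_k(y\wedge Y)\frac{dy}{y^2},\label{gradS}\\
(\cL-\partial_\tau)S&=-2V+\frac{\nu(Y)-1+4Z(Y)}{Y^2}+\cM\Big[2+2\sigma_4-\frac{4\sigma_8}{\sigma_4}\Big].\label{LS}
\end{align}
\end{lemma}

\begin{proof}
Lemma \ref{lem:e} justifies the differentiations under the integral sign below; note that $\sqrt\tau=y/\sqrt\nu$ is also a smooth coordinate on the curve near $y=0$. Changing the variable of integration from time to $y$ gives
\[
S=2\int_0^Y(\nu-1)\frac{dy}y+1-\frac{Y^2}\tau+\log\frac{Y^2}\tau .
\]
The right side is stationary in $Y$, because $\nu(Y)=Y^2/\tau$.

Let $\delta_k$ denote the derivative in $a_k$ on the curve at fixed $y$. By \eqref{master}, $\delta_kx=u_k^4/\sigma_4$. With \eqref{df} and \eqref{along} we obtain
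\[
\delta_k\nu=\frac{2\Im b_k\bar L}{y\sigma_4}=-\pi e_k',\qquad\delta_ke_k=-\frac2{\pi y}\Big(u_k^4-\frac{u_k^8}{\sigma_4}\Big).
\]
Hence $\partial_kS=-2\pi\int_0^Ye_k'\,dy/y$, which is \eqref{gradS} after an integration by parts. Differentiate once more, using $\partial_kY=(\Im b_k\bar L)/|L|^2$, and sum over $k$:
\begin{equation}\label{DeltaS}
\Delta S=4\cM\Big[\sigma_4-\frac{\sigma_8}{\sigma_4}\Big]+\frac{4Z(Y)}{Y^2}.
\end{equation}

To compute $DS$ we use the variables $(a,\tau)$. At fixed $a$, direct differentiation gives $d(\sigma_4/y)=y^{-2}\Im(P\,dw)$. By \eqref{der} and $\Im g=y/\tau$,
\[
(D-\partial_\tau)\frac{y^2}{\tau^2}=\frac1{\tau^2}\Im\frac PL=-\frac2y\,\partial_\tau\frac{\sigma_4}y .
\]
Since $y^2/\tau^2=\nu/\tau$ and $1/\tau=(\nu-1)/y^2+1/y^2$, this can be written as
\[
D\frac{\nu-1}\tau=\partial_\tau\Big(\frac{\nu-1}\tau+\frac{\nu-1}{y^2}\Big)-\frac2y\,\partial_\tau\frac{\sigma_4-1}y .
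\]
Both terms in the bracket tend to $V$ as $\tau\to0$. Integrating in time gives
\[
DS=\partial_\tau S+\frac{\nu(Y)-1}{Y^2}-2V-2\cM[\sigma_4-1].
\]
Adding \eqref{DeltaS} proves \eqref{LS}.
\end{proof}

\begin{lemma}\label{lem:grad}
We have $|\nabla S|^2\le16\pi^2V$. Moreover, for $0<\varepsilon<1$,
\begin{equation}\label{coerc}
\cM[\sigma_*]\le3\pi\varepsilon V+C_\varepsilon|\nabla S|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $0\le\varphi\le1$, then $(\int_0^\infty\varphi(z)dz)^2\le2\int_0^\infty z\varphi(z)dz$. Applied to \eqref{gradS} with $z=1/y$, this gives $(\partial_kS)^2\le8\pi^2\cM[|e_k|]$. Summing over $k$ and using \eqref{Mb} proves the first claim.

For $k\ne i$, let $y_k>0$ be the first $y\le Y$ at which $u_k\ge\varepsilon$, and set $y_k=\infty$ if there is none. By \eqref{Mb}, $\cM[u_k^4]\le\varepsilon\cM[u_k^3]+y_k^{-2}$. Also $\sum_{k\ne i}\cM[u_k^3]\le3\pi V$. So it suffices to prove $|\partial_kS|\ge c_\varepsilon/y_k$ when $y_k\le Y$. By symmetry take $k>i$.

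By \eqref{along}, $x'=-\cot(\arg L)$, and on $[\frac45y_k,\frac54y_k]$ the argument of $L$ stays within $3\log\frac54<\frac\pi4$ of its value at $y_k$. If $x'(y_k)\ge0$, then $x'\ge-1$ on $J=[y_k,\frac54y_k]$. Otherwise $x'\le1$ on $J=[\frac45y_k,y_k]$. In both cases
\[
x(y)\ge x(y_k)-|y-y_k|\qquad(y\in J).
\]
Since $|x(y_k)-a_k|\le y_k/\varepsilon$, we get $(x(y)-a_k)/y\ge-2/\varepsilon$ on $J$. Hence $e_k=f_k\ge c_\varepsilon$ on $J$. If $y\in J$ then $y\wedge Y\in J$, and $e_k$ is positive everywhere. So \eqref{gradS} gives $|\partial_kS|\ge c_\varepsilon/y_k$.
\end{proof}

\begin{lemma}\label{lem:drift}
There is an absolute constant $C_0\ge1$ such that
\[
-2V\le(\cL-\partial_\tau)S\le-\tfrac12V+C_0|\nabla S|^2 .
\]
\end{lemma}

\begin{proof}
Since $\nu\ge1$ and $\sigma_8/\sigma_4\le\min(1,\sigma_4)$, the last two terms of \eqref{LS} are nonnegative. This is the lower bound.

For the upper bound put $r=\sigma_*+1\wedge\cE^2$. As $|\cos\theta_i|\le\pi|e_i|$,
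\begin{equation}\label{oneminus}
1-\sigma_4\le1-u_i^4\le C(1\wedge\cE^2).
\end{equation}
By \eqref{along}, $((\nu-1)/y^2)'=2(1-|L|^2/\sigma_4)/y^3\le2(1-\sigma_4)/y^3$. With \eqref{small} this yields
\begin{equation}\label{nubound}
\frac{\nu(Y)-1}{Y^2}\le V+C\cM[1\wedge\cE^2].
\end{equation}
Next, $\sigma_4^2-\sigma_8\le2\sigma_4\sigma_*$, so
\[
2+2\sigma_4-4\sigma_8/\sigma_4\le2(1-\sigma_4)+8\sigma_*\le Cr .
\]
We also have $Z\le Cr$. Indeed, $Z\le\sigma_6/\sigma_4\le1$ always holds. If $\sigma_4<\frac12$, then $r\ge c$ by \eqref{oneminus}. If $\sigma_4\ge\frac12$, we use $\Im b_i\bar L=\Im b_i\overline{(L-b_i)}$ and \eqref{Ebound} to get
\[
Z\le2\sigma_*+8|L-b_i|^2\le2\sigma_*+C\cE^2 .
\]
Altogether, $(\cL-\partial_\tau)S\le-V+C\cM[r]$.

For $B>0$, the last inequality in \eqref{Ebound} gives $1\wedge\cE^2\le B\sigma_*+\mathbf 1_{\{y^2V\ge B\}}$. By \eqref{Mb} and \eqref{coerc},
\[
\cM[r]\le\frac VB+(1+B)\big(3\pi\varepsilon V+C_\varepsilon|\nabla S|^2\big).
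\]
It remains to choose $B$ large and then $\varepsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
For $\kappa>0$ and $0\le s\le\tau$, let
\[
F_s=\exp\Big(-\kappa S(\lambda(s),\tau-s)-\frac12\int_0^sV(\lambda(s'))\,ds'\Big).
\]
This process is continuous and takes values in $[0,1]$. We have $F_0=e^{-\kappa S_i(t)}$, and $\E F_\tau=\E\langle\psi_i^t|\phi_i\rangle$ by \eqref{FK}. The drift of $F$ is $F_s$ times
\[
-\kappa(\cL-\partial_\tau)S+\kappa^2|\nabla S|^2-\tfrac12V .
\]
For $\kappa=1/20$ this is at most $(2\kappa+16\pi^2\kappa^2-\frac12)V\le0$. For $\kappa=C_0$ it is at least $\frac12(C_0-1)V\ge0$. Being bounded, $F$ is a supermartingale in the first case and a submartingale in the second.
\end{proof}

\section{Proof of Theorem \ref{thm:square}}\label{sec:p2}

It is enough to prove \eqref{iso}, with $v\ne0$. For a horizon $T>0$ and $s<T$, set
\[
w_s=\omega(\lambda(s),T-s),\qquad y_s=\Im w_s,\qquad\nu_s=\frac{y_s^2}{T-s},
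\]
\[
K_s=(T-s)\,\|(X(s)-w_s)^{-1}v\|^2 .
\]
Thus $K_s$ is the Lorentzian prediction for the overlap at time $T$, made at time $s$. Call a continuous semimartingale \emph{slow} if its drift and its quadratic variation have densities bounded in absolute value by $Cy_s^{-2}$.

\begin{lemma}\label{lem:slow}
The processes $\log K_s$ and $\log(\nu_s/(T-s))$ are slow.
\end{lemma}

\begin{proof}
By \eqref{derb}, $w_s$ has drift $-g+O(1/y_s)$ and bounded diffusion coefficients. Since $\Im g=y_s/(T-s)$, the process $\log(y_s/(T-s))$ is slow. It equals $\frac12\log(\nu_s/(T-s))$.

Let $G=(X(s)-w_s)^{-1}$. It\^o's formula gives
\[
dG=-G(dX-dw)G+G(dX-dw)G(dX-dw)G .
\]
Here $dX\,G\,dX=(g+G)\,ds$. The covariation $dX\,dw$ equals $2\sum_k\partial_k\omega\,\Pi_k\,ds$, where the $\Pi_k$ are the spectral projections of $X(s)$. Its density has bounded norm, as does that of $(dw)^2$. The two terms containing $g$ cancel, so the drift of $G$ has the form $G\Theta G$ with $\|\Theta\|\le C/y_s$.

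Consequently $J_s=\Im\langle v|Gv\rangle=y_s\|Gv\|^2$ has drift of size at most $CJ_s/y_s^2$. Its quadratic variation has density at most $C\|Gv\|^4=CJ_s^2/y_s^2$. So $\log J_s$ is slow, and $K_s=J_s(T-s)/y_s$.
\end{proof}

\begin{lemma}\label{lem:stop}
Take $T=\tau$. For each $p\in\R$ there is $\Lambda=\Lambda(p)\ge2$ such that $\zeta=\inf\{s:\nu_s\le\Lambda\}$ satisfies $\zeta<\tau$ almost surely and $\E K_\zeta^p\le eK_0^p$.
\end{lemma}

\begin{proof}
The spectrum of $X(\tau)$ is simple, so $\nu_s\to1$ as $s\uparrow\tau$ by \eqref{small}. Thus $\zeta<\tau$. We may assume $\nu_0>\Lambda$. By Lemma \ref{lem:slow},
\[
d(1/\nu_s)=y_s^{-2}ds+\nu_s^{-1}dU_s
\]
with $U$ slow. Before $\zeta$ we have $\Lambda/\nu_s\le1$. The drift of $K_s^pe^{-\Lambda/\nu_s}$, divided by this process, is then at most $(C(1+p^2)-\Lambda)y_s^{-2}$. For $\Lambda$ large the stopped process is a positive supermartingale, and $\nu_\zeta=\Lambda$.
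\end{proof}

This reduces the problem to the case where $\nu$ is bounded.

\begin{lemma}\label{lem:base}
If $\nu_i(t)\le\Lambda$, then \eqref{iso} holds with constants that also depend on $\Lambda$.
\end{lemma}

\begin{proof}
By scaling and translation assume $\tau=1$ and $a_i=0$. Write $\psi=\psi_i^t$ and $w=\omega(a,1)$.

\emph{Upper bound.} By \eqref{der} and \eqref{stab}, $|\partial_\tau\omega|\le C\nu y/\tau$. Take $T=1+c/\Lambda$ with $c$ small. Between the times $1$ and $T$, $\nu$ then stays below $2\Lambda$ and each $|a_k-\omega|$ changes by a bounded factor. With this horizon we therefore have $\nu_0\le2\Lambda$ and $K_0\le CK$.

For $s\le1$ we have $y_s^2\ge T-s\ge c/\Lambda$. By Lemma \ref{lem:slow}, each positive moment of $K_1/K_0$ and of $\nu_1/\nu_0$ is bounded in terms of $\Lambda$ and its order. Finally, \eqref{stab} gives
\[
\langle\psi|v\rangle^2\le\frac{|\lambda_i(1)-w_1|^2}{T-1}K_1\le\nu_1^3K_1,
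\]
and we conclude by Cauchy--Schwarz.

\emph{Lower bound.} The reflection that changes the sign of one $\phi_j$ preserves the law of $X(1)$. Hence $\E\langle\psi|v\rangle^2=\sum_j\langle v|\phi_j\rangle^2\,\E\langle\psi|\phi_j\rangle^2$. By \eqref{stab}, $\Im w\ge1$ and $|w|\le\Lambda^{3/2}$. It is therefore enough to show that
\begin{equation}\label{goal}
\E\langle\psi|\phi_j\rangle^2\ge\frac{c_\Lambda}{1+a_j^2}.
\end{equation}
Let $\PP_A$ be the law of $X(1)$ started from $A$. The Gaussian shift formula and Cauchy--Schwarz give, for any event $\mathcal A$ and any symmetric $A'$,
\begin{equation}\label{CM}
\PP_A(\mathcal A)\ge e^{-\|A-A'\|_{\rm HS}^2/2}\,\PP_{A'}(\mathcal A)^2 .
\end{equation}

\emph{Step 1: isolating $a_i$.} Put $\eta=\Lambda^{-3}$. Since $Q=1$, we have $\sum_{k\ne i}|a_k-w|^{-2}\le1-\eta$. Let $R$ be large in terms of $\Lambda$. Then $\sum_{|a_k|>R}a_k^{-2}\le1-\eta/2$, and at most $4R^2$ eigenvalues lie in $[-R,R]$. Move each of these, except $a_i$, away from zero by a distance between $R^2$ and $2R^2$, keeping the eigenvectors fixed and the spectrum simple.

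The resulting matrix $A'$ still has $0$ as its $i$-th eigenvalue, with eigenvector $\phi_i$. Its other eigenvalues lie outside $[-R,R]$, it has $V\le1-\eta/4$, and $\|A-A'\|_{\rm HS}\le4R^3$.

\emph{Step 2: the process started from $A'$.} For $k\ne i$ let $z_k=1/(a_k-a_i)$, so that $V=\sum z_k^2$, and put $W=\sum z_k^4$. We have
\[
Dz_k=-2z_k^3+\sum_{l\ne k,i}\frac{z_k^2z_l^2}{z_k-z_l},\qquad\Delta V=12W,\qquad\Delta W=40\sum_{k\neq i} z_k^6 .
\]
Symmetrizing the double sums gives $\cL V=V^2+7W$ and $\cL W\le38VW$.

Let $B=16/\eta$, and let $\chi$ be the minimum of $1$ and the first time that $V(\lambda(s))=B$. By Gr\"onwall's lemma, $\E W(\lambda(s\wedge\chi))\le e^{38B}R^{-2}$. The function $\varphi(s,V)=V/(1+sV)$ is concave in $V$ and satisfies $\partial_s\varphi+V^2\partial_V\varphi=0$ and $0\le\partial_V\varphi\le1$. Thus, for $R$ large enough,
\[
\E\varphi\big(\chi,V(\lambda(\chi))\big)\le1-\frac\eta4+7e^{38B}R^{-2}\le1-\frac\eta8 .
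\]
If $V$ reaches $B$ by time $1$, this value of $\varphi$ is at least $B/(1+B)$. That event therefore has probability at most $(1-\eta/8)(1+\eta/16)\le1-\eta/16$.

By \eqref{FK}, the mean signed overlap for $A'$ is at least $2\beta:=\frac\eta{16}e^{-B/2}$. Hence $\PP_{A'}(|\langle\psi|\phi_i\rangle|\ge\beta)\ge\beta$, and \eqref{CM} gives
\begin{equation}\label{diag}
\PP_A\big(|\langle\psi|\phi_i\rangle|\ge\beta\big)\ge c_\Lambda .
\end{equation}
This proves \eqref{goal} for $j=i$.

\emph{Step 3: the case $j\ne i$.} Let $\vartheta=1/(1+|a_j|)$, and let $O$ be the rotation in the plane of $\phi_i,\phi_j$ with $O\phi_j=\cos\vartheta\,\phi_j+\sin\vartheta\,\phi_i$. On the event in \eqref{diag}, at least one of $|\langle\psi|\phi_j\rangle|$ and $|\langle\psi|O\phi_j\rangle|$ is at least $\frac12\beta\sin\vartheta$. The law of the second under $\PP_A$ is the law of the first under $\PP_{O^TAO}$, and
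\[
\|O^TAO-A\|_{\rm HS}=\sqrt2\,|a_j|\sin\vartheta\le\sqrt2 .
\]
By \eqref{CM} again, $\PP_A(|\langle\psi|\phi_j\rangle|\ge\frac12\beta\sin\vartheta)\ge c_\Lambda$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Take $T=\tau$, so that $K_0=K$. By the strong Markov property, Lemma \ref{lem:base} applies at the time $\zeta$ of Lemma \ref{lem:stop}, with initial matrix $X(\zeta)$ and remaining time $\tau-\zeta$. With the threshold $\Lambda(p)$ we get
\[
\E|\langle\psi_i^t|v\rangle|^{2p}\le C_p\,\E K_\zeta^p\le eC_pK^p .
\]
With the threshold $\Lambda(-1)$, Jensen's inequality gives
\[
\E\langle\psi_i^t|v\rangle^2\ge c\,\E K_\zeta\ge\frac c{\E K_\zeta^{-1}}\ge\frac ceK .\qedhere
\]
\end{proof}

\section{Two particular initial spectra}\label{sec:ex}

We first evaluate the bounds for a regularly spaced spectrum. One formula then covers the perturbative, semi-perturbative and non-perturbative regimes distinguished in \cite{AB}.

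\begin{corollary}\label{cor:reg}
Let $0<\kappa<1$. Suppose that $\kappa/N\le a_{k+1}-a_k\le1/(\kappa N)$ for all $k$, that $\min(i-1,N-i)\ge\kappa N$, and that $0<t\le1$. Then, for all $j$ and with constants depending only on $\kappa$,
\[
-\log\E\langle\psi_i^t|\phi_i\rangle\asymp Nt,\qquad
\E\langle\psi_i^t|\phi_j\rangle^2\asymp\frac1N\,\frac t{(a_i-a_j)^2+t^2+t/N}.
\]
\end{corollary}

Thus the root mean square of $\langle\psi_i^t|\phi_i\rangle$ decays like $(1+Nt)^{-1/2}$, as the Cauchy flight suggests, while its mean decays exponentially.

\begin{proof}
In this proof constants depend on $\kappa$. Write $\omega_i(t)=x+\ii y$, so that $y^2=\nu t/N\le1$, and suppose by symmetry that $x\ge a_i$. Comparison with an integral gives $\sum_{k\le i}u_k^3\le(1+Ny/\kappa)u_i^2$. If $x-a_i\ge y$, then at least $\lfloor\kappa Ny\rfloor$ indices $k>i$ have $f_k\ge\frac12$, and \eqref{balance} gives $u_i\ge c$. So $x-a_i\le Cy$ in all cases, and
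\[
|a_k-\omega_i(t)|^2\asymp(a_k-a_i)^2+y^2\qquad\text{for all }k.
\]
Put $z=Ny$. Then $\nu-1\le\sum_{k\ne i}u_k^2\le C\min(z,z^2)$. Conversely, $\sigma_3\ge1$ gives $\nu-1\ge\sum_ku_k^2(1-u_k)$. Let $m=\lceil\kappa z\rceil\le i-1$. The indices with $m/2\le i-k\le m$ have $1-u_k\ge c$ and $u_k^2\ge c\min(1,z^2)$.

Hence $\nu-1\asymp z^2/(1+z)$ and $\nu\asymp1+z$. It follows that $\nu-1\asymp z^2/\nu=Nt$ and $y^2\asymp t^2+t/N$. Now apply the two theorems.
\end{proof}

The second spectrum shows that the constants in our theorems cannot be removed, even for large $N$.

\begin{proposition}\label{prop:ex}
There is $\delta>0$ with the following property for every $N\ge2$. As $A,t,i,j$ vary, the ratio $\E\langle\psi_i^t|\phi_j\rangle^2/q_{ij}(t)$ takes values above $1+\delta$ and below $1-\delta$. The ratio $-\log\E\langle\psi_i^t|\phi_i\rangle/S_i(t)$ takes values above $0.49$ and below $0.38$.
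\end{proposition}

\begin{proof}
First take $N=i=2$, $\tau=1$ and $a=(-d,d)$. Let $z_0=0.739\ldots$ solve $z_0=\cos z_0$. As $d\to0$, both angles $\theta_k$ tend to the solution $\frac{3\pi}4-\frac{z_0}2$ of $f(\theta)=\frac34$, and $|\omega|^2\to2$. Thus $\nu\to1+\sin z_0$ and $\Re\omega\to\sqrt{1-\sin z_0}$. It follows, using scaling for $S_2$, that
\[
q_{22}-q_{21}\sim d\sqrt{1-\sin z_0}=(0.571\ldots)\,d,\qquad S_2\sim2\sin z_0\,\log(1/d).
\]
The pair $(\frac12(X_{22}-X_{11}),X_{12})$ is a standard planar Brownian motion $(B_1,B_2)$ started at $(d,0)$. Therefore
\[
\E\langle\psi_2^t|\phi_2\rangle^2-\E\langle\psi_2^t|\phi_1\rangle^2=\E\frac{B_1(1)}{|B(1)|}\sim d\sqrt{\pi/8}=(0.626\ldots)\,d .
\]
The two mean squared overlaps sum to one, and so do $q_{21}$ and $q_{22}$. A small fixed $d$ therefore gives the first claim.

By \eqref{FK} and the absolute continuity relation between Bessel processes \cite[Chapter XI]{RY},
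\[
\E\langle\psi_2^t|\phi_2\rangle=\E\exp\Big(-\frac18\int_0^1\frac{ds}{|B(s)|^2}\Big)=\E\sqrt{d/R_1},
\]
where $R$ is a three-dimensional Bessel process started at $d$. This is of order $\sqrt d$ as $d\to0$, so the second ratio tends to $1/(4\sin z_0)=0.371\ldots$. For fixed $d$ and $t\to0$ it tends to $\frac12$, by \eqref{pert} and \eqref{small}.

To increase $N$ by one, keep $\tau$ fixed and adjoin an eigenvalue $b\to+\infty$. The path of the $i$-th eigenvector converges almost surely to the original one. By \eqref{stab}, the point $\omega$ stays in a compact subset of the upper half plane, and by uniqueness it converges to the original point. The integrand of $S$ is at most $CNV$ by \eqref{nubound} and \eqref{Mb}, so $S$ converges too. All the strict inequalities therefore persist.
\end{proof}

\section{Level spacings}\label{sec:gaps}

Because Theorem \ref{thm:square} is uniform in $A$, it can be integrated over the position of an eigenvalue. This gives the order of every mean level spacing.

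\begin{corollary}
For every real symmetric $A$ with distinct eigenvalues, every $t>0$ and $1\le i<N$, we have, with absolute constants,
\[
\E[\lambda_{i+1}^t-\lambda_i^t]\asymp\gamma_{i+1}(t)-\gamma_i(t).
\]
\end{corollary}

\begin{proof}
Keeping $\tau$ fixed, adjoin to $A$ an eigenvalue $b$ with eigenvector $\phi_0$, and enlarge the noise by one row and one column. Hats will refer to the index $i+1$ in this larger model. As $b$ runs from $-\infty$ to $+\infty$, the eigenvalue $\hat\lambda$ increases from $\lambda_i^t$ to $\lambda_{i+1}^t$, with derivative $\langle\hat\psi|\phi_0\rangle^2$. Theorem \ref{thm:square} applies for all but finitely many $b$. With \eqref{dgamma} it gives
\[
\E[\lambda_{i+1}^t-\lambda_i^t]=\int_\R\E\langle\hat\psi|\phi_0\rangle^2\,db\asymp\int_\R\frac{\tau\,db}{|b-\hat\omega|^2}=\int_\R\frac{d\hat\gamma}{db}\,db .
\]
By \eqref{stab}, $\hat\omega$ stays in a compact subset of the upper half plane. The contribution of $b$ to $I$ tends to $1$ as $b\to-\infty$ and to $0$ as $b\to+\infty$, while its contributions to $Q$ and $g$ vanish. By uniqueness, $\hat\gamma$ tends to $\gamma_i(t)$ and $\gamma_{i+1}(t)$ respectively.
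\end{proof}

One question remains open. Proposition \ref{prop:ex} rules out a single sharp constant for all spectra, but not for regular ones. In the bulk of an equally spaced spectrum, we do not know whether $-\log\E\langle\psi_i^t|\phi_i\rangle/S_i(t)$ has a limit when $Nt\to\infty$ with $t\le1$.

\begin{thebibliography}{99}

\bibitem{AB} R. Allez and J.-P. Bouchaud, Eigenvector dynamics under free addition, arXiv:1301.4939.

\bibitem{ABB} R. Allez, J. Bun and J.-P. Bouchaud, The eigenvectors of Gaussian matrices with an external source, arXiv:1412.7108.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press (2010).

\bibitem{BWZ} Z. Bao, D. Wang and Y. Zhu, Eigenvector distribution of random matrices under critical finite-rank deformations, arXiv:2605.30779.

\bibitem{benigni} L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices, arXiv:1711.07103.

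\bibitem{biane} P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. \textbf{46}, 705--718 (1997).

\bibitem{BHY} P. Bourgade, J. Huang and H.-T. Yau, Eigenvector statistics of sparse random matrices, Electron. J. Probab. \textbf{22} (2017).

\bibitem{BY} P. Bourgade and H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, Comm. Math. Phys. \textbf{350}, 231--278 (2017).

\bibitem{dyson} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, J. Math. Phys. \textbf{3}, 1191--1198 (1962).

\bibitem{HL} J. Huang and B. Landon, Local law and mesoscopic fluctuations of Dyson Brownian motion for general $\beta$ and potential, arXiv:1612.06306.

\bibitem{LP} O. Ledoit and S. P\'ech\'e, Eigenvectors of some large sample covariance matrix ensembles, Probab. Theory Related Fields \textbf{151}, 233--264 (2011).

\bibitem{MY} J. Marcinek and H.-T. Yau, High dimensional normality of noisy eigenvectors, arXiv:2005.08425.

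\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer (1999).

\bibitem{SW} P. von Soosten and S. Warzel, Non-ergodic delocalization in the Rosenzweig--Porter model, arXiv:1709.10313.

\end{thebibliography}
\end{document}
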